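# Oscillation Erases Opposing Signals According to a Conservation Law

Claude

*Autonomous unpublished manuscript*

## Abstract

Rosenfeld and Risteski observed that a network's representation of an opposing signal shrinks while gradient descent oscillates, but not under gradient flow. We ask how much of the signal is erased, and what sets that amount. We study two-layer linear and ReLU networks of any width, trained on arbitrary data plus an opposing pair with its own input coordinate. The answer is a conservation law. Let $F$ be the signal's squared feature norm, $\alpha$ its strength, $\eta$ the step size, $B$ the other first-layer weights and $a$ the output weights. Then
$$\|B\|^2-\|a\|^2-F+\frac{2}{\eta\alpha}\log F$$
is constant through both progressive sharpening and the edge of stability, up to an error that vanishes with the step size and the relative height of the loss spikes. The signal therefore decays exponentially in the growth of the useful weights, at a rate that does not depend on the data.

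A one-sided form of the law survives large spikes. When a linear network sees several signals, only the loudest is erased, and it protects all the others. In ReLU networks of any depth, the same accounting shows that sustained oscillation pushes sharpness into the first layer.

## 1 Introduction

Much of what we know about gradient flow on neural networks comes from its conserved quantities, such as the difference between the squared norms of adjacent layers (Du et al., 2018). They constrain where training ends without requiring us to solve for its path. Gradient descent (GD), however, typically runs at the edge of stability (Cohen et al., 2021), where these laws break. Recent work describes how they break and asks whether new ones appear in their place (Elosegui Borras and Arvanitidis, 2026).

We find such a law by following up an observation of Rosenfeld and Risteski (2023). They trace the edge of stability to *opposing signals*: large features, like a blue sky, shared by small groups of examples with conflicting labels. When they pass a sky-colored block through a network during training, the norm of its embedding decays once oscillation begins. With a very small learning rate it does not. They conclude that oscillation acts as a regularizer against these features.

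A network can become indifferent to the sky in two ways. It can *cancel* the signal, keeping a large hidden representation which the output layer ignores. Or it can *erase* the representation. The training loss is the same, but a cancelled signal returns as soon as the output layer is perturbed. The model analyzed by Rosenfeld and Risteski has one hidden unit, and there the two coincide. This leaves a question open: **how much of an opposing signal does GD erase, and which signals does it erase?**

**Summary of contributions.** Our main result is a conservation law which determines the signal's feature norm from the current norms of the two layers, whatever the other data and however many spikes have occurred (Theorem 3.2). Gradient flow, in contrast, erases almost nothing (Theorem 3.1). We also give an explicit erasure bound for noise-free GD with large spikes (Theorem 3.3) and consequences at any depth (Theorem 3.6). Finally, we show that the regularizer is selective: in a linear network, every signal but the loudest keeps a fixed fraction of its norm (Theorem 4.1).

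## 2 Characterizing Cancellation and Erasure

**Model.** Inputs have an ordinary part $x\in\mathbb R^d$ and a part $x_o\in\mathbb R^K$ with one coordinate per signal. The network has width $m$:
$$f_\theta(x,x_o)=a^\top\phi(Bx+Hx_o),\qquad H=[h_1,\dots,h_K].$$
Either $\phi$ is the identity, or $K=1$ and $\phi$ is the ReLU with $\phi'(0)=0$. Unmarked norms are Euclidean or Frobenius.

The inliers are any finite dataset with $x_o=0$, under any $C^1$ loss. They contribute $L_0(a,B)$ to the objective. Signal $k$ is a fraction $p$ of the data with input $(0,\sqrt{\alpha_k/p}\,e_k)$. It is split evenly between the targets $\pm\sqrt{\alpha_k/p}$ and has square loss. The objective is then
$$L(\theta)=L_0(a,B)+\frac12\sum_k\alpha_k(r_k^2+1),\qquad r_k:=a^\top\phi(h_k).$$
A linear network with $m=K=1$ and $L_0=\frac12\|B^\top a-\beta\|^2$ recovers the objective of Rosenfeld and Risteski for a one-dimensional signal.

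We track three quantities, dropping the index $k$ when $K=1$:
$$F_k:=\|\phi(h_k)\|^2,\qquad D:=\|B\|^2-\|a\|^2,\qquad \kappa_k:=\frac{2}{\eta\alpha_k}.$$
Signal $k$ is cancelled when $r_k=0$ and erased when $F_k=0$. We call $\{r=0\}$ the *valley floor* and $D$ the *layer gap*.

**Setup.** We allow the two groups of signal $k$ to have proportions $(1\pm\zeta_k)/2$ on a given step. Full-batch GD is the case $\zeta=0$. Put $\rho_k:=\eta\alpha_k(r_k-\zeta_k)$ and $(\xi,\Xi):=-\eta\nabla L_0$. One step is
$$a^+=a-\sum_k\rho_k\phi(h_k)+\xi,\qquad h_k^+=h_k-\rho_k\,a\odot\phi'(h_k),\qquad B^+=B+\Xi. \tag{1}$$
For a run of $T$ steps, let
$$\varepsilon^2:=\sum_{t<T}\big(\eta^2\|\nabla L_0(\theta_t)\|^2+\|\zeta_t\|^2\big).$$
For full-batch GD with bounded inlier gradients and $\eta T=O(1)$, we have $\varepsilon^2=O(\eta)$. The outliers' gradients do not enter $\varepsilon$.

A neuron is *active* if $\phi'=1$ at its entry of $h$. In a linear network all neurons are active. Let $A$ be the squared norm of $a$ on the active neurons, and set
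$$G:=\phi(H)^\top\phi(H),\qquad S:=AI+G,\qquad \mathcal K:=\operatorname{diag}(\kappa_k).$$
The matrix $S$ is the Gram matrix of the gradients $\nabla r_k$. On the floor, the outlier loss has sharpness at most $2/\eta$ exactly when $S\preceq\mathcal K$. For one signal, the edge of stability is $A+F=\kappa$.

## 3 Understanding the Effect of Oscillation

### 3.1 Intuition for Why Something is Conserved

Bouncing across the valley acts like weight decay on $a$ and $h$. On average, a bounce of size $\rho$ removes a fraction $\rho^2$ from both $A$ and $F$, and it leaves $B$ alone. The inliers then regrow $\|a\|^2$, which adds the same amount to $\|B\|^2$. Nothing regrows $h$. Hence
$$\Delta F\approx-\rho^2F,\qquad \Delta D\approx\rho^2A.$$
The sequence $\rho_t$ is hard to predict. But bouncing happens only at the edge, where $A\approx\kappa-F$, so we can eliminate $\rho$ and obtain $dD=-(\kappa-F)\,dF/F$. This suggests the invariant
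$$Q:=D-F+\kappa\log F.$$
Away from the edge neither $D$ nor $F$ moves, so $Q$ should be constant there too.

### 3.2 Illustrating with Linear Regression

Take a linear network with $L_0=\frac12\|B^\top a-\beta\|^2$. Start from $B=0$, with $a$ and $h$ orthonormal. Choose $\eta$ to be half the largest initially stable step size, so that $\kappa=4$.

In the limit described below, the network fits $\beta$ (Corollary 4.2). If $\|\beta\|^2\le6$, it ends with $F=1$. Otherwise it ends at the edge, and conservation of $Q$ gives
$$F=\exp\Big(\frac12-\frac{\|\beta\|^2}{4(4-F)}\Big).$$
For $\|\beta\|=5,10,20$, the roots are about $0.30$, $3\times10^{-3}$ and $2\times10^{-11}$. Gradient flow ends with $F=1$ in every case.

### 3.3 Theoretical Analysis of a Single Signal

**Results.** The three theorems here take $K=1$, with either activation. We begin with the baseline.

**Theorem 3.1 (Gradient flow only cancels).** *Along gradient flow on $L$ started with $r=0$,*
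$$F(t)^2\ge F(0)^2-\frac4\alpha\int_0^t\|\nabla_aL_0\|^2.$$

Thus gradient flow leaves a strong signal almost intact. Under GD the signal can shrink by an arbitrarily large factor, and the next result determines that factor.

**Theorem 3.2 (Conservation law).** *Given $\kappa,m,R,f_0>0$, there are $c,C>0$ with the following property. Suppose $F_0\ge f_0$, that $\|\theta_t\|\le R$ and $|r_t|\le\delta$ for all $t\le T$, and that $\delta+\varepsilon\le c$. Then*
$$|Q(\theta_t)-Q(\theta_0)|\le C(\delta^2+\varepsilon)\qquad\text{for all }t\le T.$$

The statement is deterministic, and its constants do not depend on the inliers, their loss, or $T$. Rearranged, it reads
$$F_t=F_0\exp\Big(-\frac{\eta\alpha}{2}\,(D_t-D_0+F_0-F_t)+O(\delta^2+\varepsilon)\Big).$$
The outliers' excess loss is $\alpha r^2/2$, so loss spikes of order one correspond to $\delta$ of order $\alpha^{-1/2}$. For much larger spikes an inequality survives, with the same rate.

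**Theorem 3.3 (Erasure under large spikes).** *Run full-batch GD from any initialization, and suppose $|r_t|\le\kappa/2$ for all $t\le T$. Then*
$$F_T\le F_0\exp\Big(-\frac{D_T-D_0-\varepsilon^2}{\kappa}\Big)+3(\kappa\varepsilon)^{2/3}+\varepsilon^2+|r_T|.$$

A linear network which computes $\beta$ at a stable point has $A\le\kappa$, and hence $D\ge\|\beta\|^2/\kappa-\kappa$. The exponent is then at most $1+(D_0+\varepsilon^2)/\kappa-(\eta\alpha\|\beta\|/2)^2$.

It remains to show that the hypothesis on $r_t$ holds in a natural regime.

**The large-signal limit.** Fix the architecture, $L_0$, $\mathcal K$, and an initial point with $r=0$, $G\succ0$ and $S\preceq\mathcal K$. Fix also a horizon $\bar T$ and a radius $R>\|\theta_0\|$. Let $\eta\to0$ with $\alpha_k=2/(\eta\kappa_k)$. Draw the $\zeta_{k,t}$ independently and uniformly from $[-\sigma,\sigma]$, where $\sigma/\eta\to\infty$ and $\sigma^2/\eta\to0$.

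The *run* consists of the times $t\le\bar T/\eta$ before $\|\theta_t\|$ first exceeds $R$. In statements about this limit, $o(1)$ is uniform over the run and in probability. In particular, $\varepsilon=o(1)$.

**Proposition 3.4 (Spikes stay small).** *In the large-signal limit, $r_t=o(1)$ and $S_t\preceq\mathcal K+o(1)I$. Hence, for one signal, $Q(\theta_t)=Q(\theta_0)+o(1)$.*

The vanishing imbalance $\zeta$ only seeds the oscillation. Without it, the example of Section 3.2 would stay on the floor even after the floor became unstable. All proofs are in Appendix B.

### 3.4 Additional Findings

**A ReLU network must either erase the signal or work around it.** A ReLU network can fit the inliers with neurons that do not respond to the signal. This is its only way to keep the signal. Let $b^{(j)}$ be row $j$ of $B$, and let $\Lambda:=\sum_{j\text{ active}}|a^{(j)}|\,\|b^{(j)}\|$. This bounds the Lipschitz constant of the active neurons' contribution on the inliers.

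**Corollary 3.5.** *In the large-signal limit with $K=1$,*
$$F_t\le F_0\exp\big(2+\|B_0\|^2/\kappa-\Lambda_t^2/\kappa^2\big)+o(1).$$

**At any depth, oscillation moves sharpness into the first layer.** Rosenfeld and Risteski found that the top Hessian eigenvector concentrates in the first layer or the embedding. Consider a linear or ReLU network $W_L\phi(\cdots W_2\phi(Bx+hx_o))$ with scalar output and one signal. Let $r:=f_\theta(0,1)$, $F:=\|\phi(h)\|^2$ and $D:=\|B\|^2-\|W_2\|^2$. The Gauss–Newton sharpness of the outlier loss is $\alpha\|\nabla r\|^2$, of which the first layer contributes $\alpha\|\nabla_hr\|^2$.

**Theorem 3.6 (Any depth).** *Run full-batch GD, and suppose $g:=D_T-D_0-\varepsilon^2>0$. Then*
$$\frac{\sum_{t<T}r_t^2\cdot\alpha\|\nabla_hr_t\|^2}{\sum_{t<T}r_t^2}\ \ge\ \frac2\eta\Big(1-\frac{F_0}{g}\Big).$$
*Suppose in addition that, for some $\gamma\ge0$, $w>0$ and all $t<T$, we have $\alpha\|\nabla r_t\|^2\le(1+\gamma)\,2/\eta$, $\|W_{2,t}\|_{\rm op}^2\le w$ and $4r_t^2\le\kappa w$. Then*
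$$F_T\le\gamma w+F_0\,e^{-g/(w+F_0)}.$$

Gradient flow can raise $D$ by at most $F_0$. Once GD has raised it by much more, the first layer alone has sharpness at least about $2/\eta$, averaged over the spikes.

## 4 The Interplay of Several Opposing Signals

One might expect oscillation to remove the signals one after another. In a linear network it does not. The loudest signal holds $A$ below $\kappa_1$, even when it is nearly erased. The other signals then have only a bounded amount of oscillation available to them.

**Theorem 4.1 (Only the loudest signal is erased).** *Consider a linear network in the large-signal limit. In (a) and (b), assume $\kappa_1<\kappa_k$ for all $k\ge2$.*

*(a) Each quieter signal $k\ge 2$ satisfies*
$$F_{k,t}\ge F_{k,0}\exp\Big(-\frac{\operatorname{tr}G_0}{\kappa_k-\kappa_1}\Big)-o(1).$$

*(b) With $C_0$ depending only on $G_0$ and $\mathcal K$, the loudest signal satisfies*
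$$\Big|\log F_{1,t}+\frac{D_t-D_0}{\kappa_1}\Big|\le C_0+o(1).$$

*(c) Suppose the initial features $h_k$ are orthogonal. Then $Q:=D+\sum_k(\kappa_k\log F_k-F_k)$ is conserved up to $o(1)$, and*
$$F_{k,t}=\hat F_k\big(\max_{s\le t}A_s\big)+o(1),\qquad \hat F_k(z):=\min(F_{k,0},\ \kappa_k-z).$$

The main term in (a) does not depend on the inliers or the horizon. In the setting of (c), a signal with $F_{k,0}\le\kappa_k-\kappa_1$ is never touched. **Adding a louder opposing pair to the data can therefore protect a signal that would otherwise have been erased.**

Among the signals that do shrink, the order reverses. Their mean squared activation $\alpha_kF_k$ is, to leading order, $2/\eta-\alpha_k\max_sA_s$. The louder input ends with the fainter representation.

For regression, these laws determine the end of training.

**Corollary 4.2.** *In Theorem 4.1(c), let $L_0=\frac12\|B^\top a-\beta\|^2$ with $\beta\ne0$, $B_0=0$ and $a_0\neq0$, and take $R$ sufficiently large. Let $\eta\to0$ and then $\bar T\to\infty$. At the final iterate, $B^\top a\to\beta$ and $F_k\to\hat F_k(z)$, where $z$ is the unique root in $(A_0,\min_k\kappa_k)$ of*
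$$\frac{\|\beta\|^2}{z}-z+\sum_k\big(\kappa_k\log\hat F_k(z)-\hat F_k(z)\big)=Q(\theta_0).$$

## 5 Discussion and Future Work

We note three consequences and limitations here. Appendix A covers earlier work.

**Oscillation as a regularizer.** In this model, the regularization proposed by Rosenfeld and Risteski is real and exponentially strong. It is also tied to progress on the rest of the data. When the layer gap stops growing, erasure stops, however long training continues.

**The succession of signals.** In their experiments, different signals dominate different phases of training. Theorem 4.1 shows that a two-layer linear network cannot erase signals in turn. A ReLU network can lift the cap on its output weights by switching neurons off. It would be interesting to know whether this produces the observed succession.

**What the model leaves out.** Each signal has its own first-layer weights. This is exact for a one-hot token and an idealization for a color. The outliers have square loss and are balanced on average, so we do not capture partially useful signals or the growth of their features under gradient flow. We prove that spikes stay small only with a small random imbalance, and beyond two layers our erasure bound assumes a bound on sharpness. We have not tested the law on practical networks.

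## 6 Conclusion

At the edge of stability, neither the layer gap nor the feature norm of an opposing signal stays fixed. One combination of them does, and it depends on the step size. This turns a qualitative account of oscillation into a formula for what the network forgets. It also shows that the effect can be confined to a single signal.

## Appendix A: Related Work

**Large steps and unwanted features.** The closest model is that of Liu et al. (2025). They prove sharpening and self-stabilization for clipped GD on a width-one network with one large irrelevant input. At width one, cancellation and erasure cannot be told apart.

The closest mechanism is in Lewkowycz et al. (2020, §5.2), who note that a catapult on a single example shrinks the part of the first layer orthogonal to the second. We determine the total effect when other data keep driving the network back to the edge. Barsbey et al. (2025) and Kwag et al. (2026) study how large steps affect spurious features and groups of examples. Label noise also shrinks unneeded weights (Blanc et al., 2020), but our imbalance is too weak to do so: in Theorem 4.1(c), nothing is erased before the edge is reached.

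**Conservation laws.** Marcotte et al. (2023) show that the classical laws of gradient flow are complete for shallow networks. Ghosh et al. (2025), Hofmann (2026) and Elosegui Borras and Arvanitidis (2026) analyze their failure at large step sizes. Yi and You (2026) show that a ReLU layer has no nonconstant continuous local law shared by all gradient steps. This is consistent with our result, since $Q$ is asymptotically conserved, depends on $\eta\alpha$, and relies on the opposing pair.

The contraction factor $1-\rho^2$ used below is known for pure factorization problems; see Hofmann (2026) and Yi and You (2026). The idea of evaluating a quantity after relaxing to the floor is from Kreisler et al. (2023).

**Self-stabilization.** Damian et al. (2023) explain why sharpness stays near $2/\eta$. Cohen et al. (2025) model the averaged trajectory by a central flow, which Berthier (2026) derives perturbatively. Proposition 3.4 is an instance of this picture. We prove it directly because we need ReLU gates and several unstable directions. Seeding an instability with a small perturbation follows Arora et al. (2022).

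## Appendix B: Proofs of Theoretical Results

We first record two facts about (1), writing $\Delta X:=X^+-X$. An inactive neuron never becomes active, so there are at most $m$ *switching steps* on which the active set changes. Also, $\phi(z)=z\phi'(z)$ gives $a^{(j)}\xi^{(j)}=\langle b^{(j)},\Xi^{(j)}\rangle$ for each neuron. Therefore
$$\Delta D=2\rho^\top r+\|\Xi\|^2-\|\phi(H)\rho-\xi\|^2,\qquad 2r=\mathcal K\rho+2\zeta. \tag{2}$$

For $K=1$, let $u:=a\odot\phi'(h)$ and $v:=\phi(h)$. Then $A=\|u\|^2$, $F=\|v\|^2$ and $r=\langle u,v\rangle$. We remove the oscillating part of $F$ by defining
$$n:=\tfrac12(\|u+v\|-\|u-v\|),\qquad \bar F:=F-n^2.$$

**Lemma B.1.** *We have $\bar F\ge0$, $n^2\le|r|$ and $n^2F\le r^2$. If $|\rho|\le1$, then*
$$\bar F^+\le(1-\rho^2)\bar F+e\quad\text{for some }e\text{ with }|e|\le2|n^+|\,\|\xi\|+\|\xi\|^2,$$
*with equality on non-switching steps.*

*Proof.* Let $\bar n:=\frac12(\|u+v\|+\|u-v\|)$. Then $n\bar n=r$, $n^2+\bar n^2=A+F$ and $\bar n\ge\max(|n|,\|v\|)$. This gives the bounds on $n$.

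Any nonzero eigenvalue of $vv^\top-uu^\top$ solves $\lambda^2-(F-A)\lambda-(AF-r^2)=0$. The discriminant is $(\bar n^2-n^2)^2$, so the roots are $F-n^2\ge0$ and $n^2-A\le0$. Their sum is the trace, so
$$\bar F=\max_{\|z\|\le1}z^\top(vv^\top-uu^\top)z.$$
Now split the step into three operations.

1. Replace $(u,v)$ by $(u-\rho v,\ v-\rho u)$. This multiplies $vv^\top-uu^\top$, and hence $\bar F$, by $1-\rho^2$.
2. Zero the newly inactive coordinates of both vectors. This restricts the support of $z$, so it cannot increase $\bar F$.
3. Add $\xi$ to $u$ on the active coordinates. This fixes $v$ and moves $n$ by at most $\|\xi\|$, ending at $n^+$. The resulting change in $\bar F$ is $e$. ∎

### B.1 Proof of Theorem 3.1

At almost every time, $\dot F=-2\alpha r^2$ and $\dot r=-\alpha(A+F)r-\langle\nabla_aL_0,v\rangle$. By the AM–GM inequality,
$$\tfrac{d}{dt}r^2\le-\alpha Fr^2+\|\nabla_aL_0\|^2/\alpha.$$
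Since $r(0)=0$, we get $\int\alpha Fr^2\le\alpha^{-1}\int\|\nabla_aL_0\|^2$. Now integrate $\frac{d}{dt}F^2=-4\alpha Fr^2$. ∎

### B.2 Proof of Theorem 3.2

Let $f:=f_0e^{-(1+2R^2)/\kappa}$. Because $|D-F|\le R^2$, the bound $|Q(\theta_s)-Q(\theta_0)|\le1$ implies $F_s\ge f$. We induct on $t$, assuming $F_s\ge f$ for $s<t$. Constants depend only on $\kappa,m,R,f$.

A step moves $\theta$ by $O(\delta+\varepsilon)$. For small $c$, we therefore have $\bar F_s\ge f/4$ and $|n_s|\le C|r_s|$ for all $s\le t$, and $|\rho_s|\le1$ for $s<t$. Put $\Sigma:=\sum_{s<t}\rho_s^2$, and define $e_s$ by
$$\bar F_{s+1}=(1-\rho_s^2)\bar F_s+e_s. \tag{3}$$
On a switching step, each newly inactive entry of $h^+$ has size at most $|\rho a^{(j)}|$. So $F$ and $n^2$ change by $O((\delta+\varepsilon)^2)$, and $e_s$ is of the same order. On the other steps we use Lemma B.1 and Cauchy–Schwarz. In total,
$$\sum_{s<t}|e_s|\le C\delta^2+C\varepsilon(1+\sqrt\Sigma).$$
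Summing (3) gives $f\Sigma/4\le R^2+\sum|e_s|$. Hence $\Sigma\le C$ and $\sum|e_s|\le C(\delta^2+\varepsilon)$.

Next, (2) gives
$$\Delta D=\rho^2(\kappa-\bar F)+O\big(\rho^2n^2+|\rho|(|\zeta|+\|\xi\|)+\|\xi\|^2+\|\Xi\|^2\big),$$
while (3) and Taylor's theorem give
$$\Delta(\kappa\log\bar F-\bar F)=-\rho^2(\kappa-\bar F)+O(|e|+\rho^4).$$
The main terms cancel, and the errors sum to $O(\delta^2+\varepsilon)$. Replacing $\bar F$ by $F$ at the endpoints costs $O(\delta^2)$. This proves the bound at time $t$. For small $c$ the bound is at most $1$, which closes the induction. ∎

Taking logarithms in (3) also gives
$$\log(F_0/F_t)=\Sigma+O(\delta^2+\varepsilon). \tag{4}$$

### B.3 Proof of Theorem 3.3

Here $\rho_t=2r_t/\kappa\in[-1,1]$. Let $P_t:=\prod_{s=t}^{T-1}(1-\rho_s^2)$. By (2), $\Delta D\le\kappa\rho^2+\|\Xi\|^2$, so
$$P_0\le\exp\big(-(D_T-D_0-\varepsilon^2)/\kappa\big).$$
If $\varepsilon=0$, the claim follows at once from Lemma B.1. Otherwise put $\vartheta:=(\kappa\varepsilon)^{2/3}$. Let $\tau\le T$ be the last time with $\bar F_\tau\le\vartheta$, or $0$ if there is none. For $t>\tau$ we have $2|n_t|\le\kappa|\rho_t|/\sqrt\vartheta$. Unrolling Lemma B.1,
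$$\bar F_T\le\bar F_\tau P_\tau+\frac{\kappa}{\sqrt\vartheta}\sum_{t=\tau+1}^T|\rho_t|P_t\|\xi_{t-1}\|+\varepsilon^2.$$
The first term is at most $F_0P_0+\vartheta$. For $t<T$ we have $\rho_t^2P_t^2\le P_{t+1}-P_t$, so $\sum_{t\le T}\rho_t^2P_t^2\le2$. By Cauchy–Schwarz, the middle term is at most $\sqrt2\,\vartheta$. Finally, $F_T\le\bar F_T+|r_T|$. ∎

### B.4 Proof of Proposition 3.4

Constants may now depend on everything fixed in the large-signal limit, but not on $\eta$. In this subsection the $o(1)$ terms are deterministic. Define
$$Y:=\mathcal K-S,\qquad \omega:=\|r\|+\lambda_{\max}(-Y)_+,\qquad N:=r^\top S^{-1}r,\qquad \mu:=\sigma\|\rho\|+\sigma^2.$$
We must show that $\max_t\omega_t\to0$ in probability.

On a non-switching step, $V:=\phi(H)$ satisfies $V^+=V-u\rho^\top$, where $u$ is the active part of $a$. Expanding (1), with $\|\xi\|+\|\Xi\|=O(\eta)$ and $\eta\le\sigma$, gives
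$$r^+=r-S\rho+(r^\top\rho)\rho+(V^+)^\top\xi, \tag{5}$$
$$\Delta G_{jk}=-\big(\tfrac{\kappa_j+\kappa_k}2-A\big)\rho_j\rho_k+O(\mu), \tag{6}$$
$$\Delta A=-\rho^\top(\mathcal K-G)\rho+O(\mu+\eta),\qquad \Delta D=\rho^\top(\mathcal K-G)\rho+O(\mu). \tag{7}$$
In particular, $\|r\|+\|r^+\|=O(\|\rho\|+\sigma)$ and $\Delta S=O(\|\rho\|^2+\mu+\eta)$. When $G$ and $G^+$ are bounded below, substituting (5) into $N^+$ gives
$$\Delta N=-\rho^\top Y\rho+O(\|\rho\|^4+\mu). \tag{8}$$
On every step, switching or not, $\omega^+\le C\omega+o(1)$. This holds because $r$ and $G$ are Lipschitz in $\theta$, and switching only lowers $A$.

**Lemma B.2.** *There are $\delta_0,f,C>0$, with $\delta_0\le f/2$, such that the following holds for small $\eta$. If $t$ is in the run and $\omega_s\le\delta\le\delta_0$ for all $s\le t$, then $G_t\succeq fI$ and*
$$\sum_{s<t}\|\rho_s\|^2\le C,\qquad\sum_{s<t}\mu_s=o(1),\qquad\sum_{s<t}\|\rho_s\|\,\|Y_s\rho_s\|\le C\sqrt\delta+o(1).$$

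*Proof.* Switching steps contribute $O(\delta+\sigma)$ to each sum below, so we may ignore them. Put $\Sigma:=\sum_{s<t}\|\rho_s\|^2$. Since $\sigma^2/\eta\to0$, Cauchy–Schwarz gives $\sum\mu_s=o(1)(1+\sqrt\Sigma)$. By (6) and (7),
$$\Delta(D-\operatorname{tr}G)=\rho^\top(\mathcal K+Y)\rho+O(\mu). \tag{9}$$
The left side telescopes to at most $2R^2$. For $\delta_0\le\frac12\min_k\kappa_k$, this gives $\Sigma\le C_1$, and hence $\sum\mu_s=o(1)$.

Set $f:=\frac12e^{-C_1}R^{-2(K-1)}\det G_0$. Assume inductively that $G_s\succeq fI$ for $s<t$, so that $G_t\succeq fI/2$. Summing (8) gives $\sum\rho^\top Y\rho\le C\delta+o(1)$. Since $Y+\delta I\succeq0$,
$$\|Y\rho\|^2\le C\rho^\top(Y+\delta I)\rho+2\delta^2\|\rho\|^2.$$
The third bound follows by summing and applying Cauchy–Schwarz. Finally, $\mathcal K-AI=G+Y$, so (6) gives
$$\Delta\log\det G=-\|\rho\|^2+O(\|\rho\|\,\|Y\rho\|+\|\rho\|^4+\mu). \tag{10}$$
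For small $\delta_0$ and $\eta$, it follows that $\det G_t\ge\frac12e^{-C_1}\det G_0$. As $\|G_t\|_{\rm op}\le R^2$, we conclude that $G_t\succeq fI$. ∎

Fix a small $\delta>0$. By the one-step bound on $\omega^+$, Lemma B.2 applies up to and including the first time that $\omega>\delta$. We work only up to that time. Let $\ell:=\lceil\log^2(1/\eta)\rceil$. A *block* is $\ell^2$ consecutive steps, and a *window* is $\lceil\eta^{-2/3}\rceil$ consecutive blocks. A window has $o(1/\eta)$ steps.

**Step 1: a small spike stays small for a window.** Start a window at a time $s$ with $\omega_s$ small, and suppose first that it contains no switching step. Define
$$\Gamma:=G-G_s,\qquad m_{jk}:=\tfrac{\kappa_j+\kappa_k}2-A_s,\qquad E:=N+\tfrac12\sum_{j,k}\Gamma_{jk}^2/m_{jk}.$$
Here $m_{jk}\ge f/2$, because $\kappa_k-A=G_{kk}+Y_{kk}$. We have $-Y=-Y_s+\Gamma+(A-A_s)I$. When we compute $\Delta E$ from (6) and (8), the terms $\rho^\top\Gamma\rho$ cancel, leaving
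$$\Delta E\le\omega_s\|\rho\|^2+(A-A_s)\|\rho\|^2\big(1+O(\|\Gamma\|)\big)+C(\|\rho\|^4+\mu).$$
While $E$ is below a small constant, the factor $1+O(\|\Gamma\|)$ lies in $[0,2]$.

By (7) and (8), $\Delta(A-N)=-A\|\rho\|^2+O(\|\rho\|^4+\mu+\eta)$. Let $E^*$ be the running maximum of $E$ in the window. Since $\|\rho\|^2\le C(N+\sigma^2)$ and $\sum\|\rho\|^2\le C$, we obtain $A-A_s\le CE^*+o(1)$. Therefore
$$E_t^*\le C\omega_s+o(1)+C\sum_{s\le i<t}\|\rho_i\|^2E_i^*.$$
Gronwall's inequality gives $E^*\le C\omega_s+o(1)$, which keeps $E$ below the required constant. It follows that $\omega_t\le C\sqrt{\omega_s}+o(1)$ throughout the window.

In general, we alternate this estimate with $\omega^+\le C\omega+o(1)$ at the at most $m$ switching steps. So there is $\delta'\in(0,\delta)$ such that, for small $\eta$, the bound $\omega_s\le\delta'$ implies $\omega\le\delta$ throughout the window starting at $s$.

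**Step 2: each window brings $\omega$ back below $\delta'$.** Since $\sum\|\rho\|^2\le C$, every complete window contains a *quiet* block: one with no switching step and with $\sum\|\rho\|^2\le2C\eta^{2/3}$. On a quiet block starting at time $i$, (5)–(7) give
$$S=S_i+O(\eta^{2/3}),\qquad r^+=r-S_i\rho+O(\eta).$$
If $\lambda_{\max}(-Y_i)\le\delta'/2$, then $\omega\le\delta'$ at the end of the block. We show that the alternative is unlikely.

Fix $i$, condition on the past, and suppose $\lambda_{\max}(-Y_i)>\delta'/2$. Then $2\mathcal K^{-1/2}S_i\mathcal K^{-1/2}$ has a unit eigenvector $e$ with eigenvalue $\lambda\ge2+\delta'/\max_k\kappa_k$. Put $y:=e^\top\mathcal K^{-1/2}r$ and $z:=\lambda e^\top\mathcal K^{-1/2}\zeta$. If the block is quiet, then
$$y^+=(1-\lambda)y+z+O(\eta).$$
Solve this recursion over $\ell$ steps, using $|y|\le C$ and $|1-\lambda|^{-\ell}\le\eta$. For each $t=i+q\ell$ with $0\le q<\ell$, quietness forces
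$$\Big|y_t+\sum_{j<\ell}(1-\lambda)^{-j-1}z_{t+j}\Big|\le C_{\delta'}\,\eta. \tag{11}$$
The variables $z_{t+j}$ are conditionally independent, and $z_t$ has density $O(1/\sigma)$. Given the past at time $t$, event (11) thus has probability $O(\eta/\sigma)\le\frac12$. It is determined by time $t+\ell$. So all $\ell$ events hold with probability at most $2^{-\ell}$, and a union bound over $i\le\bar T/\eta$ gives total probability $o(1)$.

Outside this event, every complete window starting with $\omega\le\delta'$ contains a later time with $\omega\le\delta'$. Since $\omega_0=0$, Step 1 gives $\omega\le\delta$ on the whole run. The claim about $Q$ follows from Theorem 3.2. ∎

### B.5 Proof of Corollary 3.5

A neuron that is active at time $t$ was active at all earlier times. For such a neuron, (1) gives
$$\Delta\big(\|b^{(j)}\|^2+(h^{(j)})^2-(a^{(j)})^2\big)\le\|\Xi^{(j)}\|^2+\rho^2(a^{(j)})^2.$$
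Sum over these neurons and over time. Using $A\le\kappa+o(1)$, $F_0\le\kappa$ and (4),
$$\sum_{j\text{ active}}\|b_t^{(j)}\|^2\le\|B_0\|^2+2\kappa+\kappa\log(F_0/F_t)+o(1).$$
By Cauchy–Schwarz, $\Lambda_t^2$ is at most $A_t$ times the left side. Rearranging proves the claim. ∎

### B.6 Proof of Theorem 3.6

Let $q$ be the backpropagated derivative of $r$ with respect to the second layer's preactivation. Then
$$r=q^\top W_2\phi(h),\qquad \nabla_hr=\phi'(h)\odot W_2^\top q,\qquad \nabla_{W_2}r=q\,\phi(h)^\top.$$
So $\langle\phi(h),\nabla_hr\rangle=\langle W_2,\nabla_{W_2}r\rangle=r$. In the same way, $\langle B,\nabla_BL_0\rangle=\langle W_2,\nabla_{W_2}L_0\rangle$. With $\rho=2r/\kappa$, we obtain
$$F^+\le\|\phi(h)-\rho\nabla_hr\|^2=F-\rho^2(\kappa-\|\nabla_hr\|^2),\qquad\Delta D\le\kappa\rho^2+\|\Xi\|^2.$$
Summing gives $\sum\rho^2\|\nabla_hr\|^2\ge\kappa\sum\rho^2-F_0$ and $\kappa\sum\rho^2\ge g$. These prove the first claim.

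Under the further hypotheses,
$$(1+\gamma)\kappa\ge\|\nabla_hr\|^2+F\|q\|^2\ge\|\nabla_hr\|^2(1+F/w).$$
Substituting into the bound on $F^+$,
$$F^+-\gamma w\le(F-\gamma w)\Big(1-\frac{\kappa\rho^2}{w+F}\Big).$$
The last factor lies in $[0,1]$. Hence $(F-\gamma w)_+$ is nonincreasing, and $F\le F_0$ while it is positive. Each step therefore multiplies it by at most $e^{-\kappa\rho^2/(w+F_0)}$. Now use $\kappa\sum\rho^2\ge g$. ∎

### B.7 Proof of Theorem 4.1

By Proposition 3.4, we may work on an event of probability tending to one on which $\omega_t\le\delta$ throughout, where $\delta=\delta(\eta)\to0$. Call a term *negligible* if its absolute values sum to $o(1)$ over the run. Write $\simeq$ and $\lesssim$ for relations that hold up to such terms.

By Lemma B.2, the terms $\mu$, $\|\rho\|\|Y\rho\|$, $\delta\|\rho\|^2$ and $\|\rho\|^3$ are negligible. Equations (6), (7), (9) and (10) become
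$$\Delta F_k\simeq-(\kappa_k-A)\rho_k^2,\qquad\Delta\operatorname{tr}G\simeq-\rho^\top G\rho,\qquad\Delta D\simeq A\|\rho\|^2,$$
$$\Delta(D-\operatorname{tr}G)\simeq\sum_k\kappa_k\rho_k^2,\qquad\Delta\log\det G\simeq-\|\rho\|^2. \tag{12}$$
Also $\kappa_k-A\ge F_k-\delta>0$. So $A<\min_k\kappa_k$, and each $F_k$ is nonincreasing up to $o(1)$.

**(a)** We have $(\kappa_k-A)\rho_k=(G\rho)_k+(Y\rho)_k$. By Cauchy–Schwarz, $(G\rho)_k^2\le F_k\,\rho^\top G\rho$. For $k\ge2$, it follows that
$$-\Delta\log F_k\simeq\frac{(\kappa_k-A)\rho_k^2}{F_k}\lesssim\frac{\rho^\top G\rho}{\kappa_k-\kappa_1}\simeq\frac{-\Delta\operatorname{tr}G}{\kappa_k-\kappa_1}.$$
Summing over time proves (a).

**(b)** We have $\Delta\log F_1\lesssim-\rho_1^2$ and $\Delta D\lesssim\kappa_1\|\rho\|^2$. For $k\ge2$, the equation for $\Delta F_k$ gives $\sum_t\rho_{k,t}^2\le F_{k,0}/(\kappa_k-\kappa_1)+o(1)$. Therefore
$$\log F_{1,t}+\frac{D_t-D_0}{\kappa_1}\le\log F_{1,0}+\sum_{k\ge2}\frac{F_{k,0}}{\kappa_k-\kappa_1}+o(1).$$
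In the other direction, (12) shows that $\kappa_1\log\det G+D-\operatorname{tr}G$ is nondecreasing up to $o(1)$. Hadamard's inequality $\det G\le\prod_kF_k$ then gives
$$\log F_{1,t}+\frac{D_t-D_0}{\kappa_1}\ge\log\frac{\det G_0}{\prod_{k\ge2}F_{k,0}}-\frac{\operatorname{tr}G_0}{\kappa_1}-o(1).$$

**(c)** We first show that the features stay orthogonal. Let $G^\circ$ be the off-diagonal part of $G$. Since $Y_{kk}\ge-\delta$,
$$\rho^\top G^\circ\rho=\sum_kY_{kk}\rho_k^2-\rho^\top Y\rho\simeq\sum_k|Y_{kk}|\rho_k^2\ge0. \tag{13}$$
Let $W:=\sum_{j\ne k}G_{jk}^2/(\frac{\kappa_j+\kappa_k}2-A)$, whose denominators are at least $f/2$. By (6) and (13),
$$\Delta W\lesssim-2\rho^\top G^\circ\rho+C|\Delta A|W\lesssim C|\Delta A|W.$$
We have $W_0=0$, and $\sum|\Delta A|\le C$ by (7). Gronwall's inequality gives $G^\circ=o(1)$.

By (13), each $|Y_{kk}|\rho_k^2$ is now negligible. As $\kappa_k-A=F_k+Y_{kk}$, we get $\Delta\log F_k\simeq-\rho_k^2$. Together with (12), this shows $\Delta Q\simeq0$.

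It remains to identify $F_k$. Let $A_t^*:=\max_{s\le t}A_s$. Near-monotonicity of $F_k$ and $Y_{kk}\ge-\delta$ give $F_{k,t}\le\hat F_k(A_t^*)+o(1)$.

For the converse, fix $\gamma>0$. The steps with $Y_{kk}>\gamma$ have total $\sum\rho_k^2=o(1)$, so they change $F_k$ by $o(1)$ in all. If every time up to $t$ is of this kind, then $F_{k,t}=F_{k,0}+o(1)$. Otherwise, let $s\le t$ be the last time with $Y_{kk}\le\gamma$. Then
$$F_{k,t}\ge F_{k,s}-o(1)\ge\kappa_k-A_t^*-\gamma-o(1).$$
Since $\gamma$ is arbitrary, (c) follows. ∎

### B.8 Proof of Corollary 4.2

We keep the conventions of B.7. Since $B_0=0$, we have $B=b\beta^\top/\|\beta\|$ at all times, with
$$\Delta b=\eta(\|\beta\|-\langle a,b\rangle)\,a,\qquad\xi=\eta(\|\beta\|-\langle a,b\rangle)\,b.$$

We first show that $a$ and $b$ stay parallel to $e:=a_0/\|a_0\|$. Put $q:=S^{-1}r$ and $\nu:=S^{-1}H^\top\xi$. By (5), $q^+\simeq q-\rho+\nu$. The corrected weights $\tilde a:=a-Hq$ and $\tilde H:=H-aq^\top$ then satisfy
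$$\Delta\tilde a\simeq\xi-H\nu+(\rho^\top q^+)a,\qquad\Delta\tilde H\simeq-a\nu^\top+H\rho\,(q^+)^\top.$$
Let $\Pi:=I-ee^\top$ and $X:=\|\Pi\tilde a\|+\|\tilde H^\top e\|+\|\Pi b\|$, so that $X_0=0$. Both $\|\Pi a\|$ and $\|H^\top e\|$ are at most $X+C\delta$. Both $\|\Pi\xi\|$ and $\|\nu\|$ are at most $C\eta(X+\delta)$. Hence
$$\Delta X\lesssim C(\eta+\|\rho\|^2)(X+\delta),$$
and Gronwall's inequality gives $X=o(1)$.

Write $\mathsf a:=\langle a,e\rangle$ and $\mathsf b:=\langle b,e\rangle$. Then $\mathsf a^2=A+o(1)$. By Theorem 4.1(c),
$$\mathsf b^2=A+\Psi(A^*)+o(1),\qquad\Psi(z):=Q(\theta_0)-\sum_k\big(\kappa_k\log\hat F_k(z)-\hat F_k(z)\big).$$
The function $\Psi$ is continuous and nondecreasing. It has $\Psi(A_0)=-A_0$ and diverges at $\min_k\kappa_k$. So $z\mapsto z+\Psi(z)$ has an increasing, 1-Lipschitz inverse $\mathcal A$ on $[0,\infty)$. Taking running maxima, with $M:=\max_{s\le t}\mathsf b_s^2$, gives
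$$A^*=\mathcal A(M)+o(1),\qquad A=\mathcal A(M)-M+\mathsf b^2+o(1).$$

Let $\mathsf b_\infty>0$ be the unique solution of $\mathcal A(\mathsf b^2)\,\mathsf b^2=\|\beta\|^2$, and fix $\gamma>0$. We claim that $\mathsf b$ increases as long as $\mathsf b\le\mathsf b_\infty-\gamma$. If it has increased so far, then $M=\mathsf b^2$ and $\mathsf a^2=\mathcal A(\mathsf b^2)+o(1)\ge A_0-o(1)$. The steps are $o(1)$, so $\mathsf a$ has stayed positive. Thus
$$\Delta\mathsf b=\eta\Big[\sqrt{\mathcal A(\mathsf b^2)}\,\big(\|\beta\|-\sqrt{\mathcal A(\mathsf b^2)}\,\mathsf b\big)+o(1)\Big]>0,$$
which proves the claim by induction.

This recursion is an Euler scheme, with vanishing error, for a locally Lipschitz scalar ODE. The solution from $0$ increases to $\mathsf b_\infty$ without reaching it. Choose $\gamma$ smaller than its distance from $\mathsf b_\infty$ at time $\bar T$. The scheme then converges to the solution uniformly on the run.

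Finally, $\|\theta\|^2\le\mathsf b_\infty^2+\min_k\kappa_k+\operatorname{tr}G_0+o(1)$, so for large $R$ the run lasts the full horizon. Letting $\bar T\to\infty$ proves the corollary, with $z=\mathcal A(\mathsf b_\infty^2)$. ∎
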